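# Differential network inference via the fused D-trace loss when variables outnumber samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** The change of a gene network between two conditions is commonly described by the difference of two Gaussian precision matrices. The fused D-trace estimator with cross variables (CrossFDTL) of Wu, Li, Liu and Chen is applied with fewer samples $n$ than variables $p$, but its consistency theorem requires $n\gtrsim p^{36}\log p$. We prove that the same estimator is consistent in high dimensions, even if both precision matrices are dense. For well-conditioned models satisfying an irrepresentability condition, its entrywise error is $O(\sqrt{\log p/n}+\min(n/p,p/n))$ whenever $n/p$ or $p/n$ is small. If the differential network has $s$ edges and bounded degree, of order $s+\log p$ samples suffice. When $n\ll p$, the estimator converges to twice its nominal target, and the relevant irrepresentability condition changes. We also show that no choice of the $\ell_1$ penalty removes the term $\min(n/p,p/n)$.

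**MSC 2020 subject classifications:** 62H22, 62H12, 62J07.

**Keywords and phrases:** Differential network, fused D-trace loss, cross variables, support recovery, high-dimensional consistency.

## 1. Introduction

Expression studies often ask which gene interactions differ between two conditions, such as tumour and normal tissue. In a Gaussian graphical model, the interactions are the nonzero entries of the precision matrix. One sparse precision matrix can be estimated by neighbourhood selection [10], penalized likelihood [12], constrained $\ell_1$ minimization [3] or the D-trace loss [19]. With two conditions, the object of interest is the differential network $\Sigma_Y^{-1}-\Sigma_X^{-1}$. It may have only $s$ nonzero entries although both terms are dense.

Several methods address this problem, given $n$ samples of $p$ variables per condition. Danaher, Wang and Witten [5] fused two Gaussian likelihoods. Zhao, Cai and Li [21] and Xu and Gu [17] obtained entrywise rates when the difference has bounded $\ell_1$ norm. However, $s$ entries above the noise level $\sqrt{\log p/n}$ have bounded $\ell_1$ norm only if $n\gtrsim s^2\log p$. The theory of Liu et al. [9] also needs that many samples. Yuan et al. [18] introduced a two-sample D-trace loss (DTL) and proved sign consistency under an irrepresentability condition, with a penalty and an error bound of order at least $s^2\sqrt{\log p/n}$. Cai and Zhang [4] proved the Frobenius rate $\sqrt{s\log p/n}$ for $n\gtrsim s\log p$, assuming that the difference has bounded Frobenius norm. Zhao, Ma and Kolar [20] studied the minimax optimality of this rate.

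Wu, Li, Liu and Chen [16] proposed CrossFDTL, which adds the D-trace losses of the two networks and parametrizes them by their half-sum and half-difference. It performed well in experiments with $n<p$. Their Theorem 2, however, requires $n\gtrsim p^{36}\log p$ and bounds the error by a quantity of order at least $p^{20}\sqrt{\log p/n}$. Better constants alone cannot reach the case $2n<p$, because the pooled sample covariance is then singular and the dense half-sum cannot be estimated.

Here we analyse this estimator on both sides of $n=p$, for Gaussian models with bounded spectra.

- We prove support recovery and the entrywise rate $\sqrt{\log p/n}+\min(n/p,p/n)$. For $n\gg p$ this holds under the irrepresentability condition of [16]. For $n\ll p$ it holds under that of [18], and the target doubles.
- For bounded degree and bounded irrepresentability constants, $n\gtrsim s+\log p$ suffices and the entrywise rate is free of $s$. This improves the support recovery guarantees quoted above. We also obtain a Frobenius bound that needs neither irrepresentability nor the norm bound of [4].
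- We show that the term $\min(n/p,p/n)$ is sharp in both regimes.

The main step is an exact formula for the loss after the half-sum has been minimized out. It involves the Gram matrix of the pooled sample, which is nearly scalar when $n\ll p$, and it then reduces approximately to DTL. Nearly scalar Gram matrices are familiar from Hall, Marron and Neeman [7] and from benign overfitting in regression [1].

Section 2 derives the formula. Section 3 states the results, and Section 4 discusses their limits. The remaining proofs are in the Appendix.

## 2. Methods

This section recalls the estimator and rewrites it as a lasso problem for the difference alone.

### 2.1. The fused D-trace loss and its profile

We observe independent vectors $x_1,\dots,x_n\sim\mathcal N(0,\Sigma_X)$ and $y_1,\dots,y_n\sim\mathcal N(0,\Sigma_Y)$ in $\mathbb R^p$, with $p\ge3$. Let $\hat\Sigma_X=n^{-1}\sum_tx_tx_t^{\rm T}$, define $\hat\Sigma_Y$ likewise, and put
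$$P=\Sigma_Y+\Sigma_X,\qquad Q=\Sigma_Y-\Sigma_X,\qquad \Delta^*=\tfrac12(\Sigma_Y^{-1}-\Sigma_X^{-1}).$$
The sample versions of $P,Q$ are $\hat P,\hat Q$.

The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\langle B,U\rangle=\operatorname{tr}(B^{\rm T}U)$, $\operatorname{sym}(B)=(B+B^{\rm T})/2$ and $\Gamma(B)U=(BU+UB)/2$.

The CrossFDTL estimator $(\hat S,\hat\Delta)$ of [16] minimizes, over symmetric $S$ and $\Delta$,
$$\tfrac12\operatorname{tr}\big((S+\Delta)^2\hat\Sigma_Y\big)+\tfrac12\operatorname{tr}\big((S-\Delta)^2\hat\Sigma_X\big)-2\operatorname{tr}S+\lambda\|\Delta\|_1+\tfrac\rho2\big(\|S\|_F^2+\|\Delta\|_F^2\big).\tag{1}$$
Suppose $\hat P+\rho I\succ0$. For fixed $\Delta$, the minimum is attained at
$$S=2(\hat P+\rho I)^{-1}-\Gamma(\hat P+\rho I)^{-1}\Gamma(\hat Q)\Delta .$$
Hence $\hat\Delta$ minimizes $\frac12\langle\Delta,\hat H\Delta\rangle-\langle\hat b,\Delta\rangle+\lambda\|\Delta\|_1$, where
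$$\hat H=\Gamma(\hat P+\rho I)-\Gamma(\hat Q)\Gamma(\hat P+\rho I)^{-1}\Gamma(\hat Q),\qquad \hat b=-2\operatorname{sym}\big(\hat Q(\hat P+\rho I)^{-1}\big).\tag{2}$$

### 2.2. Gram matrix formulation

Let $Z$ be the $2n\times p$ matrix with rows $x_t^{\rm T}/\sqrt n$ followed by rows $y_t^{\rm T}/\sqrt n$. Let $J=\operatorname{diag}(-I_n,I_n)$, so that $\hat P=Z^{\rm T}Z$ and $\hat Q=Z^{\rm T}JZ$. For symmetric $U$, define
$$G=ZZ^{\rm T},\qquad D_U=ZUZ^{\rm T},\qquad \Phi_U=JD_U-D_UJ .$$

**Proposition 1.** *Let $\rho>0$ and $R=2\rho(G+2\rho I)^{-1}$. Let $\Omega$ solve*
$$(G+\rho I)\Omega+\Omega(G+\rho I)=\Phi_U-RJD_U .$$
*Then*
$$\hat HU=\rho U+\operatorname{sym}(Z^{\rm T}JRJZU)+\operatorname{sym}(Z^{\rm T}J\Omega Z),\qquad \hat b=-2\operatorname{sym}\big(Z^{\rm T}J(G+\rho I)^{-1}Z\big).$$

*Proof.* The formula for $\hat b$ follows from $Z(\hat P+\rho I)^{-1}=(G+\rho I)^{-1}Z$.

Let $T=\Gamma(\hat P+\rho I)^{-1}\Gamma(\hat Q)U$. Multiplying its defining equation by $Z$ on the left gives
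$$(G+2\rho I)(ZT)+(ZT)\hat P=GJZU+D_UJZ .$$
This equation determines $ZT$, because $G+2\rho I\succ0$ and $\hat P\succeq0$. Substitute $(I-R)JZU-\Omega Z$ for $ZT$. Since $(G+2\rho I)(I-R)=G$, the left side becomes
$$GJZU+\big[(I-R)JD_U-(G+\rho I)\Omega-\Omega(G+\rho I)\big]Z=GJZU+D_UJZ .$$
So $ZT=(I-R)JZU-\Omega Z$. Insert this in $\hat HU=\rho U+\operatorname{sym}(Z^{\rm T}ZU)-\operatorname{sym}(Z^{\rm T}JZT)$. □

To interpret the proposition, note that
$$Z^{\rm T}J\Phi_UZ=\hat PU\hat P-\hat QU\hat Q=4\operatorname{sym}(\hat\Sigma_XU\hat\Sigma_Y).\tag{3}$$
If $G$ were exactly $aI$, then as $\rho\to0$ the profiled loss would tend to $2/a$ times the DTL loss of [18],
$$L_D(\Delta)=\tfrac12\operatorname{tr}(\hat\Sigma_X\Delta\hat\Sigma_Y\Delta)+\langle\hat Q,\Delta\rangle .\tag{4}$$
The population minimizer of (4) is $2\Delta^*$, since $\Sigma_X(2\Delta^*)\Sigma_Y=-Q$. The unpenalized population version of (1) is minimized at $\Delta^*$.

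### 2.3. Implementation details

When $n\ll p$, the scale $a$ is of order $p/n$. Both penalties should therefore carry a factor $n/p$.

In this regime the two sample sizes should also be made equal, by discarding the surplus. With sizes $n_X,n_Y$ and invertible $G$, the formula for $\hat b$ gives $\operatorname{tr}\hat b\to2(n_X-n_Y)$ as $\rho\to0$. Imbalance thus creates a spurious signal even when $\Delta^*=0$.

## 3. Theoretical results

### 3.1. Consistency and rate of convergence

Assume $\Delta^*\neq0$. Let $S^+$ be its support, $S^c$ the complement and $s=|S^+|$. Let $V$ index its nonzero rows, and put $v=|V|\le s$. Let $\omega$ be the spectral norm of the 0–1 matrix of $S^+$. If each row has at most $d$ nonzero entries, then $1\le\omega\le\min(d,\sqrt s)$. Define
$$\ell=\sqrt{\frac{\log p}{n}},\qquad \varepsilon=\min\Big(\frac np,\frac pn\Big),\qquad \delta=\ell+\varepsilon\|\Delta^*\|,\qquad \zeta=\sqrt{\frac{v+\log p}{n}}+\varepsilon .$$
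We treat two regimes together, using the following notation.

| | Regime I: $n<p$ | Regime II: $n>p$ |
|---|---|---|
| Ridge parameter | any fixed $0<\rho\le\varepsilon\ell$ | $\rho=0$ |
| Scaled penalty $\bar\lambda$ | $\lambda p/n$ | $\lambda$ |
| Target $\Delta^\circ$ | $2\Delta^*$ | $\Delta^*$ |
| Operator $H$ | $U\mapsto\frac12(\Sigma_XU\Sigma_Y+\Sigma_YU\Sigma_X)$ | $\Gamma(P)-\Gamma(Q)\Gamma(P)^{-1}\Gamma(Q)$ |
| $b=H\Delta^\circ$ | $-Q$ | $-2\operatorname{sym}(QP^{-1})$ |

Both operators are positive definite. Let $\mathcal U$ be the space of symmetric matrices supported on $S^+$. Let $\kappa$ and $1-\alpha$ be the smallest constants such that, for all $U\in\mathcal U$,
$$\|U\|_\infty\le\kappa\|(HU)_{S^+}\|_\infty,\qquad \|(HU)_{S^c}\|_\infty\le(1-\alpha)\|(HU)_{S^+}\|_\infty .\tag{5}$$

The irrepresentability condition is $\alpha>0$. It is implied by $\max_{e\in S^c}\|H_{eS^+}H_{S^+S^+}^{-1}\|_1<1$. In regime I, the latter is the condition of [18]. In regime II, it is condition (25) of [16], whose vector $E_e^{*Z}$ equals $-H_{eS^+}H_{S^+S^+}^{-1}$ by block inversion.

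**Theorem 1.** *Let the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/M,M]$, and let $\eta>0$. There are constants $c,C>0$, depending only on $M$ and $\eta$, such that if $\varepsilon\le c$, the following hold in either regime with probability at least $1-p^{-\eta}$.*

*(a) Suppose $\alpha>0$, $\kappa\omega\zeta\le c\alpha$ and $\bar\lambda\ge C\delta/\alpha$. Then $\operatorname{supp}\hat\Delta\subseteq S^+$ and*
$$\|\hat\Delta-\Delta^\circ\|_\infty\le C\kappa\bar\lambda,\qquad \|\hat\Delta-\Delta^\circ\|_F\le C\kappa\sqrt s\,\bar\lambda .$$
*If also $\min_{(i,j)\in S^+}|\Delta^\circ_{ij}|>C\kappa\bar\lambda$, then $\operatorname{sgn}\hat\Delta=\operatorname{sgn}\Delta^*$.*

*(b) Suppose $n\ge Cs\log p$ and $\bar\lambda\ge C\delta$. Then, without any irrepresentability condition,*
$$\|\hat\Delta-\Delta^\circ\|_F\le C\sqrt s\,\bar\lambda .$$

Suppose that $d$, $\kappa$ and $1/\alpha$ are bounded. Part (a) then gives entrywise error $O(\delta)$ in the two ranges
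$$C'(s+\log p)\le n\le c'p\qquad\text{and}\qquad n\ge C'p .$$
If $n\le p^{2/3}$ or $n\ge p^2$, then $\delta=O(\sqrt{\log p/n})$. No method can locate edges of smaller order, even when $\Sigma_X=I$ is known [15].

The factor $\|\Delta^*\|$ in $\delta$ helps for weak signals. If all nonzero $|\Delta^*_{ij}|$ lie in $[\theta,2\theta]$, then $\|\Delta^*\|\le2\omega\theta$. After decreasing $c$, the signs are therefore recovered for $\theta\ge C'\kappa\ell/\alpha$ throughout the range of part (a).

The proof also sharpens the Gaussian theory of DTL, and it gives a way to use CrossFDTL at every ratio $n/p$. The device in (ii) below has an analogue in regression [8].

**Corollary 1.** *Let the spectra be bounded as in Theorem 1, let $n/p$ be arbitrary, and take $H$ and $\Delta^\circ$ from regime I.*

*(i) Parts (a) and (b) hold for the symmetric minimizers of $L_D(\Delta)+\bar\lambda\|\Delta\|_1$, with $\varepsilon$ replaced by $0$.*

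*(ii) Append $n^2$ independent standard normal coordinates to every observation and apply CrossFDTL, tuned as in regime I for dimension $p+n^2$. Then (a) and (b) hold with $\log p$ replaced by $\log(p+n^2)$ and with $\varepsilon$ deleted from $\delta$ and $\zeta$.*

**Remark 1.** In regime II, Theorem 1 extends to unequal sample sizes, with $n=\min(n_X,n_Y)$ and $\delta=\ell+\varepsilon$. If the coordinates are merely sub-Gaussian, as in [16], it holds in regime II with $\delta=\zeta=p\ell$, provided $p\ell\le c$. The constants then also depend on the sub-Gaussian parameters. For bounded spectra, this already replaces $p^{36}\log p$ by $(\kappa\omega/\alpha)^2p^2\log p$.

### 3.2. Sharpness of the rate

Consider populations $X,Y$ made of three independent groups of coordinates.

- The pairs $(X_2,X_3)$ and $(Y_2,Y_3)$ have unit variances and correlation $1/2$. The variables $X_1+X_2$ and $Y_1-Y_2$ are standard normal and independent of these pairs.
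- The pairs $(X_4,X_5)$ and $(Y_4,Y_5)$ have precision matrices with unit diagonal and off-diagonal entries $-\theta$ and $\theta$, respectively, where $0<\theta\le1/2$.
- All other coordinates are independent standard normal.

There are two changed edges, $\Delta^*_{12}=-1$ and $\Delta^*_{45}=\theta$. The spectra are bounded and, as shown in Section A.3, $\kappa\le1$ and $\alpha\ge1/2$ in both regimes. For small $\ell+\varepsilon$, Theorem 1 recovers both edges once $\theta\ge C'(\ell+\varepsilon)$.

**Theorem 2.** *In either regime, let $n,p\to\infty$ with $\varepsilon\to0$ and $\ell/\varepsilon\to0$. In the model above with $\theta=\varepsilon/40$,*
$$\mathbb P\big(\operatorname{supp}\hat\Delta=S^+\text{ for some }\lambda\ge0\big)\to0 .$$

Thus $\min(n/p,p/n)$ is the exact order of the weakest edge that CrossFDTL can recover in this model, whenever it dominates the noise level.

**Remark 2.** The irrepresentability condition has to change between the regimes. Section A.3 gives a model that satisfies the condition of [16], but in which support recovery fails in regime I, with probability tending to one, whenever $p\to\infty$, $\zeta\to0$ and $\bar\lambda/\delta\to\infty$.

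## 4. Discussion

CrossFDTL recovers a sparse difference from far fewer samples than variables, although it cannot estimate the half-sum. Its worst-case bias grows with $n$ when $n\ll p$ and decreases with $n$ when $n\gg p$.

The high-dimensional result uses Gaussian data and bounded spectra, which is more than the coordinatewise tail condition of [16] and [18]. We do not claim that the dependence on $\kappa$, $\omega$ and $v$ is optimal. When $n$ and $p$ are comparable, our guarantees cover only the procedures of Corollary 1. The behaviour of the unmodified estimator in that range, and the effect of larger ridge parameters, remain open.

## Appendix

### A.1. Tail conditions

The proof of Theorem 1 has three steps.

1. Collect Gaussian tail bounds, and couple the data to a sample with no differential network.
2. Reduce the theorem to three estimates on the profiled loss (Lemma 3).
3. Prove these estimates in each regime.

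Constants depend only on $M$ and $\eta$. We write "w.h.p." for probability at least $1-Cp^{-\eta'}$, where $\eta'$ is a sufficiently large constant. Only $O(p^2)$ such events are intersected. Throughout, $\zeta$ is below a small constant. Put $E_X=\hat\Sigma_X-\Sigma_X$, $E_Y=\hat\Sigma_Y-\Sigma_Y$, $E_P=E_Y+E_X$ and $E_Q=E_Y-E_X$.

**Lemma 1.** *Let $\Xi$ have $m$ rows and independent standard normal entries, and let $B$ be symmetric. For $u>0$, with probability at least $1-2e^{-u}$,*
$$\|\Xi B\Xi^{\rm T}-\operatorname{tr}(B)I_m\|\le C\big(\|B\|_F\sqrt{m+u}+\|B\|(m+u)\big).$$

*Proof.* For a unit vector $f$, the vector $\xi=\Xi^{\rm T}f$ is standard normal. The Hanson–Wright inequality [13, Theorem 6.2.1] gives $|\xi^{\rm T}B\xi-\operatorname{tr}B|\le C(\|B\|_F\sqrt t+\|B\|t)$ with probability at least $1-2e^{-t}$. Take $t=u+m\log9$ and a union bound over a $1/4$-net of the sphere with at most $9^m$ points. The spectral norm is at most twice the maximum over the net. □

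Take $B=I_n/n$. For $E\in\{E_X,E_Y\}$ and a fixed $p\times m$ matrix $F$ with $\|F\|\le C$, we get
$$\|F^{\rm T}EF\|\le C\Big(\sqrt{\tfrac{m+u}{n}}+\tfrac{m+u}{n}\Big)\quad\text{with probability at least }1-2e^{-u}.\tag{A.1}$$
In particular, $|f^{\rm T}Eh|\le C\ell\|f\|\|h\|$ w.h.p. for fixed vectors $f,h$.

Next let $A\supseteq V$ be an index set, and let $Z_A$ consist of the corresponding columns of $Z$. The two precision matrices agree outside $A\times A$. So the conditional law of the other coordinates, given those in $A$, is the same in both populations; related invariances are used in [6]. Therefore
$$Z=Z_A\Pi+W,\qquad \Pi=(\Sigma_X)_{AA}^{-1}(\Sigma_X)_{A\cdot},\qquad\|\Pi\|\le M^2.\tag{A.2}$$
Here $W$ is independent of $Z_A$, vanishes on the columns in $A$, and has i.i.d. $\mathcal N(0,\Sigma_0/n)$ rows. Both $\Sigma_X-\Sigma_0$ and $\Sigma_Y-\Sigma_0$ are positive semidefinite, with rank $|A|$ and norm at most $M$.

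Form $Z_A'$ by multiplying the last $n$ rows of $Z_A$ on the right by $B_0=(\Sigma_Y)_{AA}^{-1/2}(\Sigma_X)_{AA}^{1/2}$. Then $Z'=Z_A'\Pi+W$ has i.i.d. $\mathcal N(0,\Sigma_X/n)$ rows. The square root is Lipschitz in spectral norm on matrices $\succeq I/M$, and $\|Q\|\le2M^2\|\Delta^*\|$. Hence
$$\|B_0-I\|\le C\|\Delta^*\|,\qquad\|Z_A'-Z_A\|\le C\|\Delta^*\|\,\|Z_A\|.\tag{A.3}$$

**Lemma 2.** *Let $f(Z'),h(Z')\in\mathbb R^{2n}$ satisfy $f(\mathcal RZ')=\mathcal Rf(Z')$ and $h(\mathcal RZ')=\mathcal Rh(Z')$ for every orthogonal $\mathcal R$. Then $|f^{\rm T}Jh|\le C\ell\|f\|\|h\|$ w.h.p.*

*Proof.* After normalizing and polarizing, it suffices to treat $f=h$. Since $\mathcal RZ'$ and $Z'$ have the same law, the direction of $f$ is uniform given $f\neq0$. So $f^{\rm T}Jf/\|f\|^2$ has the law of $\xi^{\rm T}J\xi/\|\xi\|^2$, with $\xi$ standard normal. As $\operatorname{tr}J=0$, Lemma 1 gives $|\xi^{\rm T}J\xi|\le Cn\ell$ and $\|\xi\|^2\ge n$ w.h.p. □

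### A.2. Proof of Theorem 1

In regime I, put $a=\operatorname{tr}(P)/(2n)$, so that $a\varepsilon\in[1/M,M]$, and let $(\tilde H,\tilde b,\tilde\lambda)=\frac a2(\hat H,\hat b,\lambda)$. In regime II, let $(\tilde H,\tilde b,\tilde\lambda)=(\hat H,\hat b,\lambda)$. In both cases $\tilde\lambda\asymp\bar\lambda$, $\tilde H\succeq0$, and $\hat\Delta$ minimizes
$$\tfrac12\langle\Delta,\tilde H\Delta\rangle-\langle\tilde b,\Delta\rangle+\tilde\lambda\|\Delta\|_1 .$$
Let $g=\tilde H\Delta^\circ-\tilde b$ be the gradient of the quadratic part at the target.

**Lemma 3.** *If $\zeta$ is below a small constant, then with probability at least $1-p^{-\eta}$,*
$$\|g\|_\infty\le C\delta,\tag{E1}$$
$$\|(\tilde H-H)U\|_\infty\le C\zeta\|U\|\quad\text{for all symmetric }U\text{ supported on }V\times V,\tag{E2}$$
$$\langle U,\tilde HU\rangle\ge c\|U\|_F^2-C\ell^2\|U\|_1^2\quad\text{for all symmetric }U.\tag{E3}$$

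We first deduce the theorem. The hypotheses of (b) make $\zeta$ small. So do those of (a), because $\alpha\le1$, $\omega\ge1$ and $\kappa\ge1/C$. The last bound follows by testing (5) on a matrix with one symmetric pair of nonzero entries.

**Part (a).** We use the primal–dual witness argument of [14, 12]. For $U\in\mathcal U$ we have $\|U\|\le\omega\|U\|_\infty$. So (E1), (E2) and the hypotheses give
$$\|g\|_\infty\le\alpha\tilde\lambda/8,\qquad\|(\tilde H-H)U\|_\infty\le\tfrac\alpha8\|(HU)_{S^+}\|_\infty\quad(U\in\mathcal U).$$
In particular, $\tilde H$ is positive definite on $\mathcal U$.

Let $\Delta^\circ+U$ minimize the objective over $\mathcal U$. Put $\mu=\|(HU)_{S^+}\|_\infty$ and $\Upsilon=g+(\tilde H-H)U$. The gradient at this point is $HU+\Upsilon$, and on $S^+$ its entries are at most $\tilde\lambda$ in absolute value. Hence
$$\mu\le\tilde\lambda+\|\Upsilon\|_\infty,\qquad\|\Upsilon\|_\infty\le\alpha(\tilde\lambda+\mu)/8 .$$
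It follows that $\mu\le9\tilde\lambda/7$ and $\|\Upsilon\|_\infty\le2\alpha\tilde\lambda/7$. By (5),
$$\|(HU+\Upsilon)_{S^c}\|_\infty\le(1-\alpha)\tilde\lambda+2\|\Upsilon\|_\infty<\tilde\lambda .$$
So $\Delta^\circ+U$ is a global minimizer. All minimizers have the same gradient, so they all vanish on $S^c$ and coincide with it. Finally, $\|U\|_\infty\le\kappa\mu\le2\kappa\tilde\lambda$, which gives the remaining claims.

**Part (b).** This is the cone argument of [2]. We have $\|g\|_\infty\le\tilde\lambda/2$. If the objective at $\Delta^\circ+U$ is no larger than at $\Delta^\circ$, then
$$\langle U,\tilde HU\rangle+\tilde\lambda\|U_{S^c}\|_1\le3\tilde\lambda\|U_{S^+}\|_1 .$$
Thus $\|U\|_1\le4\sqrt s\|U\|_F$. Since $s\ell^2$ is small, (E3) gives $\frac c2\|U\|_F^2\le3\tilde\lambda\sqrt s\|U\|_F$. This proves the bound. It also shows that a minimizer exists, because the sublevel set is bounded. □

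#### Proof of Lemma 3 in regime I

Fix $(i,j)$, use (A.2) with $A=V\cup\{i,j\}$, and write $z_i=Ze_i$. By Lemma 1, w.h.p.
$$\|(E_X)_{AA}\|+\|(E_Y)_{AA}\|\le C\sqrt{(v+\log p)/n},\qquad\|Z_A\|+\|W\Pi^{\rm T}\|\le C.\tag{A.4}$$

*Step 1: the Gram matrix.* Define
$$K=a^{-1}(G+\rho I)-I,\qquad K_0=a^{-1}\big(WW^{\rm T}-n^{-1}\operatorname{tr}(\Sigma_0)I\big).$$
We have
$$G=WW^{\rm T}+Z_A\Pi\Pi^{\rm T}Z_A^{\rm T}+2\operatorname{sym}(Z_A\Pi W^{\rm T}).\tag{A.5}$$
Also $|a-\operatorname{tr}(\Sigma_0)/n|\le M|A|/n$. So (A.4) gives $\|K-K_0\|\le C\varepsilon$.

Let $F$ be a $2n\times m$ matrix with orthonormal columns, determined by $Z_A$. Given $Z_A$, the rows of $F^{\rm T}W$ are i.i.d. $\mathcal N(0,\Sigma_0/n)$. Lemma 1 with $B=\Sigma_0$ gives, w.h.p.,
$$\|F^{\rm T}K_0F\|\le C\sqrt{\tfrac{m+\log p}{p}},\qquad\|F^{\rm T}KF\|\le C\Big(\varepsilon+\sqrt{\tfrac{m+\log p}{p}}\Big).\tag{A.6}$$
The case $m=2n$ gives $\|K\|\le C\sqrt\varepsilon\le1/4$. The case $m\le2$ shows that, for any pair $f,h$ determined by $Z_A$, w.h.p.
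$$|f^{\rm T}Kh|\le C(\varepsilon+\ell)\|f\|\|h\|.\tag{A.7}$$

*Step 2: the Hessian.* Let $U$ be symmetric and supported on $V\times V$. By (A.4), $D_U$, $\Phi_U$ and $ZU$ have norm at most $C\|U\|$. Moreover, $\|R\|\le3\rho/a$ and $a\rho\le M\ell$. Since $G+\rho I=a(I+K)$, Proposition 1 gives
$$(\tilde HU)_{ij}=\tfrac14\operatorname{sym}\Big(Z^{\rm T}J\big[(\mathrm{Id}+\Gamma(K))^{-1}\Phi_U\big]Z\Big)_{ij}+O(\ell\|U\|).\tag{A.8}$$
The operator $\Gamma(K)$ multiplies spectral norms by at most $\|K\|$. The Neumann series and (3) therefore give
$$(\tilde HU)_{ij}=\operatorname{sym}(\hat\Sigma_XU\hat\Sigma_Y)_{ij}-\tfrac18\operatorname{sym}\big(Z^{\rm T}J(K\Phi_U+\Phi_UK)Z\big)_{ij}+O\big((\varepsilon+\ell)\|U\|\big).$$

The middle term is a sum of four forms $f^{\rm T}Kh$ with $\|f\|\|h\|\le C\|U\|$. In each, $f$ and $h$ lie in the span of the columns of $Z_A$ and $JZ_A$. Apply (A.6) to a basis of this span, with $m\le2|A|$. The middle term is then $O(\zeta\|U\|)$, simultaneously for all $U$. By (A.4), the first term is $(HU)_{ij}+O(\zeta\|U\|)$. This proves (E2).

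For the single matrix $U=\Delta^\circ$ we use (A.7) instead, and obtain
$$(\tilde H\Delta^\circ)_{ij}=\operatorname{sym}(\hat\Sigma_X\Delta^\circ\hat\Sigma_Y)_{ij}+O(\delta).\tag{A.9}$$

*Step 3: the linear term.* Put $\Psi=(I+K)^{-1}-I$. Then $\|\Psi+K\|\le C\varepsilon$ and, by Proposition 1,
$$\tilde b=-\hat Q-\operatorname{sym}(Z^{\rm T}J\Psi Z).\tag{A.10}$$
Define $K'$, $\Psi'$ and $z_i'$ from $Z'$, keeping the same $a$ and $\rho$. By (A.3)–(A.5), $\|K-K'\|\le C\varepsilon\|\Delta^*\|$. The resolvent identity gives the same bound for $\|\Psi-\Psi'\|$. Now write
$$z_i^{\rm T}J\Psi z_j=(z_i-z_i')^{\rm T}J\Psi z_j+z_i'^{\rm T}J\Psi(z_j-z_j')+z_i'^{\rm T}J(\Psi-\Psi')z_j'+z_i'^{\rm T}J\Psi'z_j' .$$
The vectors $z_i,z_j,z_i',z_j'$ are determined by $Z_A$. So the first two terms are $O((\varepsilon+\ell)\|\Delta^*\|)$ by (A.3) and (A.7). The third is $O(\varepsilon\|\Delta^*\|)$. The fourth is $O(\ell)$ by Lemma 2 with $f=z_i'$ and $h=\Psi'z_j'$. The same holds with $i,j$ exchanged, so $\tilde b_{ij}=-\hat Q_{ij}+O(\delta)$.

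In view of (A.9), it remains to bound the $(i,j)$ entry of
$$\operatorname{sym}(\hat\Sigma_X\Delta^\circ\hat\Sigma_Y)+\hat Q=\operatorname{sym}(E_X\Delta^\circ\hat\Sigma_Y+\Sigma_X\Delta^\circ E_Y)+E_Q.\tag{A.11}$$
The vectors $\Delta^\circ\hat\Sigma_Ye_i$ and $\Delta^\circ\hat\Sigma_Ye_j$ are independent of $E_X$ and bounded by (A.4). Applying (A.1), conditionally on the second sample for the first term, shows that this entry is $O(\ell)$. This proves (E1).

*Step 4: curvature.* Since $\hat H$ is a Schur complement of the quadratic part of (1),
$$\langle U,\hat HU\rangle\ge\inf_{S=S^{\rm T}}\|ZS+JZU\|_F^2.\tag{A.12}$$
For $B=ZS+JZU$ with $S$ symmetric, we have $BZ^{\rm T}-ZB^{\rm T}=\Phi_U$. Hence $\|\Phi_U\|_F^2\le4\|G\|\|B\|_F^2$.

Put $q(U)=\operatorname{tr}(\hat\Sigma_XU\hat\Sigma_YU)$. The diagonal blocks of $\Phi_U$ vanish, and its off-diagonal blocks are $\mp2$ times those of $D_U$. So $\|\Phi_U\|_F^2=8q(U)$. As $\|G\|\le2a$, we obtain $\langle U,\tilde HU\rangle\ge q(U)/2$.

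To bound $q$ from below we use Maurey's sampling argument, as in [11]. Let $m=\lfloor c_1n/\log p\rfloor\ge1$, with $c_1$ small. Apply (A.1) with $u=(2m+\eta')\log p$ and take a union bound. W.h.p., all principal submatrices of $\hat\Sigma_X$ and $\hat\Sigma_Y$ of order at most $2m$ have spectrum in $[1/(2M),2M]$.

Given $U\ne0$, draw $m$ independent pairs $(k,l)$ with probabilities $|U_{kl}|/\|U\|_1$. Let $\bar U$ be the average of the matrices $\|U\|_1\operatorname{sgn}(U_{kl})\operatorname{sym}(e_ke_l^{\rm T})$. Then $\mathbb E\bar U=U$, and $\bar U$ has at most $2m$ nonzero rows. Taking expectations over the draws only,
$$\frac{\|U\|_F^2}{4M^2}\le\frac{\mathbb E\|\bar U\|_F^2}{4M^2}\le\mathbb E\,q(\bar U)\le q(U)+\frac{4M^2}{m}\|U\|_1^2.\tag{A.13}$$
This proves (E3). □

#### Proof of Lemma 3 in regime II

By (A.1) with $m=p$, w.h.p. $\|E_X\|+\|E_Y\|\le C\sqrt\varepsilon$. So both sample covariances are $\succeq I/(2M)$. The right side of (A.12) is then at least $\inf_S(\|S+U\|_F^2+\|S-U\|_F^2)/(2M)=\|U\|_F^2/M$. This proves (E3).

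*The Hessian.* For $B\succ0$,
$$\Gamma(B)^{-1}U=2\int_0^\infty e^{-\tau B}Ue^{-\tau B}\,d\tau.\tag{A.14}$$
Thus $\Gamma(P)^{-1}$ and $\Gamma(\hat P)^{-1}$ multiply spectral norms by at most $C$. Put $\Lambda=\Gamma(P)^{-1}\Gamma(Q)$ and $\Lambda^{\rm T}=\Gamma(Q)\Gamma(P)^{-1}$. Expanding (2) gives $\|(\hat H-H-\mathcal L)U\|\le C\varepsilon\|U\|$, where
$$\mathcal L=\Gamma(E_P)-\Gamma(E_Q)\Lambda-\Lambda^{\rm T}\Gamma(E_Q)+\Lambda^{\rm T}\Gamma(E_P)\Lambda .$$

By (A.14), and after transposing where necessary, $(\mathcal LU)_{ij}$ is an integral of terms $f^{\rm T}EBUh$ against a deterministic measure of mass at most $C$. Here $E\in\{E_X,E_Y\}$, and $f,h,B$ are deterministic with norm at most one.

For $U$ supported on $V\times V$, each term is at most $\|U\|\,\|(B^{\rm T}Ef)_V\|$ in absolute value. Let $t=\eta'\log p$. Integrating (A.1) with $F=[f,B_{\cdot V}]$ shows that the last factor has $L^t$ norm at most $C\zeta$. By Minkowski's inequality, so does its integral. Markov's inequality then bounds the integral by $C\zeta$ w.h.p., which proves (E2).

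For the fixed matrix $U=\Delta^*$, the same argument with $m=2$ gives $(\mathcal L\Delta^*)_{ij}=O(\ell)$. Hence $\|(\hat H-H)\Delta^*\|_\infty\le C\delta$.

*The linear term.* Put $N=\hat P^{-1}-P^{-1}=-P^{-1}E_P\hat P^{-1}$. Then
$$g=(\hat H-H)\Delta^*+2\operatorname{sym}(E_QP^{-1}+QN+E_QN).$$
The entries of $E_QP^{-1}$ are $O(\ell)$. Since $\|N+P^{-1}E_PP^{-1}\|\le C\varepsilon$ and $\|Q\|\le C\|\Delta^*\|$, those of $QN$ are $O(\delta)$.

For $E_QN$, use the coupled sample $Z'$ with $A=\{1,\dots,p\}$, and let primes denote its sample and population quantities. We have $E_X'=E_X$ and $E_Y'=B_0^{\rm T}E_YB_0$. By (A.3), passing to primes changes $E_P$ and $E_Q$ by $O(\sqrt\varepsilon\|\Delta^*\|)$ in norm. It changes $P^{-1}$ and $\hat P^{-1}$ by $O(\|\Delta^*\|)$. Therefore
$$\|E_QN-E_Q'N'\|\le C\varepsilon\|\Delta^*\| .$$
As $Q'=0$, we have $(E_Q'N')_{ij}=(Z'e_i)^{\rm T}J(Z'N'e_j)$, where $N'$ depends only on $Z'^{\rm T}Z'$. Lemma 2 bounds this by $C\ell$, which proves (E1). □

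#### Proofs of Corollary 1 and Remark 1

For DTL, (E1)–(E3) with $\varepsilon=0$ follow from (A.11), the first bound in (A.4), and (A.13). None of these restricts $n/p$. The deductions of (a) and (b) are unchanged, which proves (i).

Appending coordinates leaves $M,s,v,\omega,\kappa,\alpha$ unchanged and makes $\varepsilon\le1/n$. So $\varepsilon$ is absorbed by the other terms of $\delta$ and $\zeta$, which proves (ii).

In regime II, equal sample sizes were needed only for the coupling, and without it $\|E_QN\|\le C\varepsilon$. For sub-Gaussian coordinates, Bernstein's inequality gives $\|E\|\le p\|E\|_\infty\le Cp\ell$ w.h.p. for $E\in\{E_X,E_Y\}$. Then (A.14) gives $\|(\hat H-H)U\|\le Cp\ell\|U\|$ and $\|\hat b-b\|\le Cp\ell$, and (E3) holds as before. This proves Remark 1. □

### A.3. Proof of Theorem 2

Let $A=\{1,\dots,5\}$. All $O(\cdot)$ and $o(\cdot)$ bounds below hold in probability, uniformly in $\lambda$. In formulas for $A\times A$ blocks, population matrices stand for their $A\times A$ blocks. Recall that $\ell=o(\varepsilon)$.

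*Step 1: population quantities.* On coordinates $1,2,3$,
$$P=\begin{pmatrix}4&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad Q=\begin{pmatrix}0&2&1\\2&0&0\\1&0&0\end{pmatrix}.$$
Up to symmetry, the only nonzero entries of $b$ in this block are $(b_{12},b_{13})$. They equal $-(2,1)$ in regime I and $-(3/2,1/4)$ in regime II.

The operator $H$ acts separately on each block, and the first block of any $U\in\mathcal U$ is a multiple of that of $\Delta^\circ$. Hence
$$(HU)_{13}=r\,(HU)_{12}\quad(U\in\mathcal U),\qquad r=\tfrac12\text{ in regime I},\quad r=\tfrac16\text{ in regime II}.\tag{A.15}$$
The matrix $e_4e_5^{\rm T}+e_5e_4^{\rm T}$ is an eigenvector of $H$, with eigenvalue $1/(1-\theta^2)$ in regime I and $2$ in regime II. It follows that $\alpha=1-r$, $\kappa\le1$ and $b_{45}=2\theta+o(\varepsilon)$.

*Step 2: the bias in regime I.* Here $G=WW^{\rm T}+Z_AZ_A^{\rm T}$ and $a=p/n+O(1/n)$. So $K=K_0+\varepsilon Z_AZ_A^{\rm T}+o(\varepsilon)$.

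Let $w$ be the first row of $W$. By rotation invariance, for a unit vector $f$ determined by $Z_A$, the quantity $\|K_0f\|^2$ has the law of
$$a^{-2}\Big[\big(\|w\|^2-\tfrac{p-5}{n}\big)^2+\tfrac1n\|w\|^2\chi^2_{2n-1}\Big]=2\varepsilon+o(\varepsilon).$$
Let $F$ be an orthonormal basis of the span of the columns of $Z_A$ and $JZ_A$. Polarization and (A.6) give
$$F^{\rm T}KF=\varepsilon F^{\rm T}Z_AZ_A^{\rm T}F+o(\varepsilon),\qquad F^{\rm T}K^2F=2\varepsilon I+o(\varepsilon).$$

Put $\Phi=\Phi_{\Delta^\circ}$, and note that $\Phi=FF^{\rm T}\Phi FF^{\rm T}$. Expand (A.8) and (A.10) to second order in $K$, with remainder $O(\varepsilon^{3/2})$. In $\Gamma(K)^2\Phi=\frac14(K^2\Phi+2K\Phi K+\Phi K^2)$, the middle term contributes only $O(\varepsilon^2)$. We obtain
$$g_{AA}=\operatorname{sym}\Big(Z_A^{\rm T}J\Big[\tfrac{1+\varepsilon}{4}\Phi-\tfrac\varepsilon4\Gamma(Z_AZ_A^{\rm T})\Phi+(1+2\varepsilon)I-\varepsilon Z_AZ_A^{\rm T}\Big]Z_A\Big)+o(\varepsilon).$$
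Up to $O(\ell)$, we have
$$Z_A^{\rm T}Z_A=P,\quad Z_A^{\rm T}JZ_A=Q,\quad Z_A^{\rm T}J\Phi Z_A=-4Q,\quad Z_A^{\rm T}\Phi Z_A=Q\Delta^\circ P-P\Delta^\circ Q=0 .$$
The last two identities use $\Sigma_X\Delta^\circ\Sigma_Y=\Sigma_Y\Delta^\circ\Sigma_X=-Q$. Therefore
$$g_{AA}=\varepsilon\operatorname{sym}\big(Q-\tfrac12QP\big)+o(\varepsilon),\qquad(g_{12},g_{13})=-\varepsilon\big(\tfrac54,1\big)+o(\varepsilon).\tag{A.16}$$

*Step 3: the bias in regime II.* At the true half-sum and half-difference, the gradients of the smooth part of (1) in $S$ and $\Delta$ are $\xi_+$ and $\xi_-$, where
$$\xi_\pm=\Gamma(E_Y)\Sigma_Y^{-1}\pm\Gamma(E_X)\Sigma_X^{-1}.$$
So $g=\xi_--\Gamma(\hat Q)\Gamma(\hat P)^{-1}\xi_+$. With $T=\Gamma(P)^{-1}\xi_+$, this expands as
$$g=\xi_--\Lambda^{\rm T}\xi_+-\Gamma(E_Q)T+\Lambda^{\rm T}\Gamma(E_P)T+O(\varepsilon^{3/2}).$$
The population matrices are block diagonal with respect to $A$ and $A^c$. Hence $(\xi_\pm)_{AA}$ and $T_{AA}$ are $O(\ell)$, and
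$$T_{A^cA}=\big[(E_X)_{A^cA}(\Sigma_X^{-1}+I)+(E_Y)_{A^cA}(\Sigma_Y^{-1}+I)\big](P+2I)^{-1}.$$

Given $Z_A$, the columns of $(E_X)_{AA^c}$ and $(E_Y)_{AA^c}$ are independent centred Gaussian vectors. Their covariances are $(\hat\Sigma_X)_{AA}/n$ and $(\hat\Sigma_Y)_{AA}/n$, respectively. By the law of large numbers, $(E_X)_{AA^c}(E_X)_{A^cA}=\varepsilon\Sigma_X+o(\varepsilon)$. The same holds for $Y$, and the mixed products are $o(\varepsilon)$. Thus
$$(\Gamma(E_P)T)_{AA}=\varepsilon I+o(\varepsilon),\qquad(\Gamma(E_Q)T)_{AA}=\varepsilon\operatorname{sym}\big(Q(P+2I)^{-1}\big)+o(\varepsilon).$$
It follows that
$$g_{AA}=\varepsilon\operatorname{sym}\big(QP^{-1}-Q(P+2I)^{-1}\big)+o(\varepsilon),\qquad(g_{12},g_{13})=\varepsilon\big(\tfrac7{20},-\tfrac1{40}\big)+o(\varepsilon).\tag{A.17}$$

*Step 4: no penalty works.* By (A.16) and (A.17), $(g_{13}-rg_{12})/\varepsilon$ tends to $-3/8$ in regime I and to $-1/12$ in regime II. In both regimes $g_{45}=o(\varepsilon)$, because $Q$ is $O(\theta)$ on that block.

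Suppose $\operatorname{supp}\hat\Delta=S^+$ for some $\lambda$, and let $U=\hat\Delta-\Delta^\circ\in\mathcal U$. Optimality gives $\|g+\tilde HU\|_\infty\le\tilde\lambda$. Since $\zeta\to0$, (5), (E1) and (E2) imply $\|U\|_\infty=O(\tilde\lambda+\varepsilon)$. Hence, entrywise,
$$g+\tilde HU=g+HU+o(\tilde\lambda+\varepsilon).\tag{A.18}$$

At $(4,5)$, the left side equals $-\tilde\lambda\operatorname{sgn}\hat\Delta_{45}$. Also $(HU)_{45}=(H\hat\Delta)_{45}-b_{45}$, and $(H\hat\Delta)_{45}$ has the sign of $\hat\Delta_{45}$. This forces $\tilde\lambda\le2\theta+o(\varepsilon)$.

Now subtract $r$ times entry $(1,2)$ of (A.18) from entry $(1,3)$. The term $HU$ cancels by (A.15), so
$$\frac{\varepsilon}{12}-o(\varepsilon)\le|g_{13}-rg_{12}|\le\frac32\tilde\lambda+o(\varepsilon)\le\frac{3\varepsilon}{40}+o(\varepsilon).$$
Since $3/40<1/12$, this event has probability tending to zero. □

*Proof of Remark 2.* In the same model, take $\theta=0$, and give coordinates $2,3$ variances $1,5$ and covariance $2$. The computation of Step 1 gives $(b_{12},b_{13})=-(3/2,1)$ for the operator of regime II. So $\alpha=1/3$ there.

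The condition of [16] also involves the antisymmetric matrix $U_0=e_1e_2^{\rm T}-e_2e_1^{\rm T}$. Direct calculation gives $((HU_0)_{12},(HU_0)_{13})=(5/2,\,4/3)$, with no other nonzero entries up to antisymmetry. Hence $\max_e\|H_{eS^+}H_{S^+S^+}^{-1}\|_1=\max(2/3,\,8/15)<1$.

For the operator of regime I, $(b_{12},b_{13})=-(2,4)$, so $r=2$. Suppose $\operatorname{supp}\hat\Delta=S^+$. Then entry $(1,2)$ of the gradient has absolute value $\tilde\lambda$. By (E1), (E2) and $\delta=o(\tilde\lambda)$, entry $(1,3)$ has absolute value $(2+o(1))\tilde\lambda$. This contradicts optimality. □
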